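\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[teo]{Definition}
\newtheorem{esem}[teo]{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\varepsilon}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}

\title{Optimal Swallowtails: Sharp Limits to the Approximation of Corank One Pareto Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many adaptive evaluations are needed to locate the Pareto sets of $m\ge3$ objectives within Hausdorff distance $\ep$. The objectives are defined on a closed manifold of dimension $n\ge m$ and are known to lie in a small $C^s$ ball, $s\ge3$. For an open set of centers of the ball, every method needs at least of order $\ep^{-\kappa}$ evaluations. Here $\kappa=\frac{m-1}{s-1}$ for the Pareto critical set and $\kappa=\max\{\frac{m-1}{s-1},\frac{m-2}{s-2}\}$ for the local optima. For the global optima the exponent is that of the local optima if $s=3$, and is $\max\{\frac{m-1}{s-1},\frac{m-3}{s-2}\}$ if $s\ge4$. An iterative scheme attains these bounds, up to constants, around generic mappings having corank one on the critical set, a generic condition when $n\ge2m-3$. In particular, under a bound on third derivatives, the cost of quadratic precision does not carry over from the critical set to the optimal sets when $m\ge4$.
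\end{abstract}

\section{Introduction}

\subsection{Pareto sets and quadratic precision}
Let $W$ be a compact Riemannian manifold without boundary, of dimension $n$, and let $v=(v_1,\dots,v_m):W\to\R^m$, $2\le m\le n$, be a list of objectives to be maximized. Inequalities between vectors are componentwise.

\begin{defin}[Pareto sets]
A point $x$ is a \emph{Pareto optimum} if $v(y)\ge v(x)$ implies $v(y)=v(x)$, and a \emph{local} Pareto optimum if this holds for $y$ near $x$. It is \emph{Pareto critical} if a convex combination of the $Dv_i(x)$ vanishes. We write
\[
\theta_G(v)\subseteq\theta_L(v)\subseteq\theta(v)
\]
for the closure of the set of optima, the closure of the set of local optima, and the critical set.
\end{defin}

Building on Smale's global analysis \cite{Smale}, Lovison \cite{Lov} approximates Pareto sets by simplicial complexes. Under transversality hypotheses, he proves that the Hausdorff error on $\theta$ is quadratic in the mesh size (see also \cite{AG}). The proof interpolates minors of the Jacobian linearly, so it uses three derivatives of the objectives. As $\theta$ has dimension $m-1$, quadratic precision amounts to about $\ep^{-(m-1)/2}$ evaluations along $\theta$ for an error $\ep$. He also observes that Hessians obtained from finite differences need not give this precision on the boundary of the set of local optima.

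This leaves several questions. Is the rate for $\theta$ the best possible? Can exact Hessians, or a better refinement rule, extend it to $\theta_L$ and $\theta_G$? How much is gained from further derivatives?

\subsection{The cost of a guaranteed approximation}
Fix an integer $s\ge3$. For $u\in C^\infty(W,\R^m)$ and $\delta>0$ let
\[
\U=\U(u,\delta)=\{v\in C^s(W,\R^m):\ \|v-u\|_{C^s}\le\delta\}.
\]

\begin{defin}
Let $X$ be one of $\theta,\theta_L,\theta_G$. An \emph{$\ep$--method} for $X$ on $\U$ evaluates an unknown $v\in\U$ at finitely many points, each chosen in view of the earlier answers, and returns a set at Hausdorff distance at most $\ep$ from $X(v)$. The method may depend on $\U$. Only evaluations are counted.
\end{defin}

Our upper bounds use deterministic methods and values of $v$ alone. Our lower bounds hold even if an evaluation returns all derivatives. They also hold for the expected cost of randomized methods which succeed with probability at least $2/3$ on each $v\in\U$. The exponents $\kappa_X$ are the following.
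\[
\renewcommand{\arraystretch}{1.7}
\begin{array}{c|c|c}
X & s=3 & s\ge4\\ \hline
\theta & \frac{m-1}{2} & \frac{m-1}{s-1}\\
\theta_L & \max\{\frac{m-1}{2},\,m-2\} & \max\{\frac{m-1}{s-1},\,\frac{m-2}{s-2}\}\\
\theta_G & \max\{\frac{m-1}{2},\,m-2\} & \max\{\frac{m-1}{s-1},\,\frac{m-3}{s-2}\}
\end{array}
\]

\begin{teo}[Lower bounds]\label{teo:lower}
Let $n\ge m\ge3$. There is a nonempty open set $\mathcal S\subset C^\infty(W,\R^m)$ with the following property. For all $u\in\mathcal S$ and $\delta>0$ there is $c>0$ such that, for small $\ep$, every $\ep$--method for $X$ on $\U(u,\delta)$ makes at least $c\,\ep^{-\kappa_X}$ evaluations on some smooth member of the ball.
\end{teo}

We say that $u$ satisfies the \emph{rank assumption} if $Du$ has rank $m-1$ on $\theta(u)$. The smooth mappings with this property form an open set $\mathcal R$. It is dense when $n\ge2m-3$, because corank two has codimension $2(n-m+2)$.

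\begin{teo}[Upper bounds]\label{teo:upper}
Let $n\ge m\ge2$. There is an open and dense subset $\mathcal G$ of $\mathcal R$ with the following property. For $u\in\mathcal G$ and small $\delta$ there is $C$ such that, for $0<\ep\le1$, some $\ep$--method for $X$ on $\U(u,\delta)$ never makes more than $C\ep^{-\kappa_X}$ evaluations.
\end{teo}

Thus the table gives the exact order on $\mathcal S\cap\mathcal G$. If $n\ge2m-3$, this set is nonempty and no open set of centers forces larger exponents. In these dimensions we obtain the following picture.
\begin{itemize}
\item With three derivatives, the cost $\ep^{-(m-1)/2}$ is optimal for $\theta$. It can be achieved generically for $\theta_L$ or $\theta_G$ if and only if $m\le3$.
\item With $s\ge4$ derivatives, $\theta_L$ has the same exponent as $\theta$ if and only if $m\le s$, and $\theta_G$ has the same exponent as $\theta$ if and only if $m\le2s-1$.
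\item For $m>s\ge4$ the global optima are \emph{cheaper} than the local ones. Computing all local optima to accuracy $\ep$ and then discarding the dominated ones can lose a power of $\ep$.
\end{itemize}

For $s=3$ and $X=\theta_G$, the hardest mapping in our proof of Theorem \ref{teo:lower} is degenerate. Generic smooth mappings are easier, but they can still exceed the quadratic cost when $m\ge5$.

\begin{teo}[The cost at an individual mapping]\label{teo:inst}
Let $s=3$, $X=\theta_G$ and $\kappa^*=\max\{\frac{m-1}2,\,m-\frac52\}$.
\begin{enumerate}
\item[(a)] Let $u\in\mathcal S$ and $\delta>0$. For small $\ep$, every $\ep$--method on $\U(u,\delta)$ makes at least $c\,\ep^{-\kappa^*}$ evaluations on $u$ itself.
\item[(b)] Let $u\in\mathcal G$. The method of Theorem \ref{teo:upper} makes at most $C\ep^{-\kappa^*}$ evaluations on every $v$ in a $C^4$ neighborhood of $u$.
\end{enumerate}
\end{teo}

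\subsection{Global analysis and evaluation complexity}
Generic stratifications of the critical set and of the local optima are due to de Melo \cite{Melo} and Wan \cite{Wan}; see the survey \cite{LP}. Generic continuity of semialgebraic set--valued maps is studied in \cite{DP}. Global search under Lipschitz bounds is treated in \cite{Lov13}, and worst case optimal multiobjective algorithms in \cite{Zil}. The recent complexity bounds of \cite{Cri,Sam} concern approximate stationarity. We know of no earlier matching bounds for the Hausdorff approximation of $\theta_L$ or $\theta_G$ in classes $C^s$.

The closest results on evaluation counts concern scalar functions. Bachoc, Cesari and Gerchinovitz \cite{BCG1} treat level sets, and our exponent for $\theta$ is what that theory suggests. The cost of a guarantee at an individual function, as in Theorem \ref{teo:inst}, comes from Lipschitz optimization \cite{HJL,BCG2}. In statistical manifold estimation, too, a boundary can govern the rate \cite{AAL}.

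Several of our tools are classical: bump functions for lower bounds \cite{Nov}, the quartic singularity of a maximum function \cite{AGV,Bry}, Danskin's differentiation of a supremum \cite{Dan}, and Glaeser's inequality \cite{Gla}. The main task is to find out where second derivatives must be known accurately. For $\theta_L$ this happens on a set of dimension $m-2$. A branch of $\theta_G$, however, is normally cut off by a competing branch before its Hessian degenerates. Second derivatives matter only where the two competitors merge, which happens in dimension $m-3$ if $s\ge4$.

\section{The geometric framework}
We write $A\lesssim B$ for $A\le CB$. Constants may depend on $W,m,s,u,\delta$, but not on $\ep$ or on $v\in\U$.

Put $d=n-m+1$ and fix a finite atlas of $W$. Suppose that $Dv_1,\dots,Dv_{m-1}$ are independent at a point, possibly after relabeling the objectives. Then $z=(v_1,\dots,v_{m-1})$ can be completed to a chart $(z,w)$, where $w$ consists of $d$ coordinates of a chart of the atlas. We call this an \emph{adapted chart}, and identify points with their coordinates. In it
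\[
v(z,w)=(z,\varphi(z,w)),\qquad \ell:=-\varphi_z,\qquad H:=\varphi_{ww}.
\]
The singular set $\Sigma(v)$ is $\{\varphi_w=0\}$, and $\theta(v)=\{\varphi_w=0,\ \ell\ge0\}$. At $x\in\theta(v)$ the weights $\lambda^x$ of the vanishing convex combination are unique and proportional to $(\ell,1)$. Up to a positive factor, $H$ is Smale's generalized Hessian. A local optimum maximizes $\varphi(z,\cdot)$ locally, so it has $H\preceq0$.

The same functions $w$ serve for all mappings near $v$. The $k$--jet of $\varphi$ at a point of $W$ is a smooth function of the $k$--jet of $v$ at that point.

\begin{defin}
A point $x$ is a \emph{weak optimum} if no $y$ has $v_i(y)>v_i(x)$ for all $i$. A \emph{contact point} of a weak optimum $x$ is a point $y\ne x$ with $v(y)\ge v(x)$.
\end{defin}

A contact point $y$ is itself a weak optimum. It is Pareto critical for the objectives with $v_i(y)=v_i(x)$, since otherwise a point near $y$ would improve on $x$ in every objective. Under the rank assumption, therefore,
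\begin{equation}\label{eq:slack}
\lambda^y_i>0\quad\Longrightarrow\quad v_i(y)=v_i(x).
\end{equation}

\section{Lower bounds}
In this section $n\ge m\ge3$.

\subsection{Optimal swallowtails}

\begin{defin}\label{def:swallow}
A point $x_0$ is an \emph{optimal swallowtail} of a smooth mapping $u$ if
\begin{enumerate}
\item[(i)] $u(y)\ge u(x_0)$ only for $y=x_0$;
\item[(ii)] in some coordinates $(z,t,w')\in\R^{m-1}\times\R\times\R^{n-m}$ centered at $x_0$ we have $u_i=u_i(x_0)+z_i$ for $i<m$, and
\[
u_m=\alpha_0(z)+\alpha_1(z)t+\alpha_2(z)t^2-t^4-|w'|^2 .
\]
Here $\alpha_1,\alpha_2$ vanish at $0$ with independent differentials, and $\partial_i\alpha_0(0)<0$ for all $i$.
\end{enumerate}
We let $\mathcal S$ be the set of mappings having such a point.
\end{defin}

\begin{esem}
In a small coordinate ball of $W$ consider
\[
U(z,t,w')=\Big(z,\ -\sum_iz_i+z_1t+z_2t^2-t^4-|w'|^2\Big).
\]
For $|t|<1/2$, the inequality $U\ge0$ holds only at the origin. Let $0\le\chi\le1$ be smooth, supported in the ball and equal to $1$ near the origin. Then $u=\chi U-(1-\chi)(1,\dots,1)$ belongs to $\mathcal S$.
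\end{esem}

\begin{lem}
The set $\mathcal S$ is open.
\end{lem}
\begin{proof}
Let $v$ be close to $u\in\mathcal S$. On a fixed small box use the coordinates $z_i=v_i-u_i(x_0)$, $t$, $w'$. There $v_m$ is strictly decreasing in each $z_i$ and has negative definite Hessian in $w'$. The function $G(z,t)=\max_{w'}v_m$ is smooth and close to $\alpha_0+\alpha_1t+\alpha_2t^2-t^4$, so $G_{tttt}<0$.

For $u$, the equations $G_t=G_{tt}=G_{ttt}=0$ hold at the origin and have independent differentials. Hence for $v$ they have a solution near the origin, again with independent differentials. At this solution $t$ is the unique maximizer of $G(z,\cdot)$. Monotonicity in $z$ gives (i) for $y$ in the box, and compactness gives it outside.

By the versality theorem \cite{AGV}, a smooth family of functions of $t$ passing through a maximum of exact order four takes the form $\alpha_0+\alpha_1t+\alpha_2t^2-t^4$ after a change of $t$ depending on the parameters. Together with the Morse lemma with parameters, this gives the form in (ii). The independence of the three equations is equivalent to that of $d\alpha_1,d\alpha_2$. The derivatives of $v_m$ in $z$ at the point are unchanged, because its derivatives in $(t,w')$ vanish there.
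\end{proof}

\subsection{Hiding a perturbation}
Fix $u\in\mathcal S$ and $\delta>0$, and a box around $x_0$ on which (ii) holds and $\partial u_m/\partial z_i<0$. When $s=3$ we also use the flattened mapping $u^\flat$, which differs from $u$ only in the last component:
\[
u^\flat_m=u_m+t^4\chi\big((z,t,w')/r_0\big).
\]
Here $0\le\chi\le1$ is a cutoff equal to $1$ near the origin. Since $\|u^\flat-u\|_{C^3}=O(r_0)$, we can fix $r_0$ so that this norm is at most $\delta/2$ and $u^\flat_m$ is still strictly decreasing in each $z_i$.

Let $\bar u$ be $u$ or, if $s=3$, $u^\flat$. We have the following criterion.
\begin{quote}
$(*)$ A point $x$ close enough to $x_0$ which maximizes $\bar u_m$ on its fibre $\{z=z(x)\}$ in the box is a Pareto optimum of $\bar u$.
\end{quote}
Indeed, by (i) and compactness, any $y$ with $\bar u(y)\ge\bar u(x)$ lies in the box. It has $z(y)\ge z(x)$, and strict monotonicity forces $z(y)=z(x)$. Thus $\bar u(y)=\bar u(x)$.

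\begin{lem}\label{lem:bump}
There is a constant $K$ such that the following holds for small $\ep$. Let $x_1,\dots,x_M\in X(\bar u)$ be near $x_0$, at mutual coordinate distances greater than $2h$. Assume either
\begin{enumerate}
\item[(a)] $h=K\ep^{1/(s-1)}$; or
\item[(b)] $h=K\ep^{1/(s-2)}$, $X\in\{\theta_L,\theta_G\}$, and $\partial_t^2\bar u_m(x_j)\ge-8\ep$ for all $j$.
\end{enumerate}
Then every $\ep$--method for $X$ on $\U$ makes at least $M/3$ evaluations on $\bar u$, in expectation.
\end{lem}
\begin{proof}
Let $\beta$ be smooth and supported in the unit ball. On the ball of radius $1/2$, let it equal $t$ in case (a) and $t^2$ in case (b). Obtain $v^j$ from $\bar u$ by adding $c_1h^s\beta((\,\cdot-x_j)/h)$ to the last component. For a small $c_1>0$, independent of $h\le1$, we have $v^j\in\U$.

Consider the ball of radius $3\ep$ about $x_j$. For large $K$ it lies within coordinate distance $h/2$ of $x_j$, because $h\ge K\ep$. In case (a) we have $\partial_t\bar u_m(x_j)=0$, so on this ball
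\[
\partial_tv^j_m\ge(c_1K^{s-1}-C)\ep>0
\]
for large $K$. The ball then contains no critical point of $v^j$. In case (b),
\[
\partial^2_tv^j_m\ge(2c_1K^{s-2}-C)\ep>0,
\]
and the ball contains no local optimum of $v^j$. In both cases $X(v^j)$ and $X(\bar u)$ are at distance at least $3\ep$, so no output is correct for both.

Run the method on $\bar u$ and on $v^j$ with the same random choices. Both runs succeed with probability at least $1/3$. They coincide unless the run on $\bar u$ evaluates in the support of $v^j-\bar u$. Each of these $M$ disjoint supports is therefore visited with probability at least $1/3$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{teo:lower} and \ref{teo:inst}(a)]
The sets below are taken in $\{w'=0\}$, near $x_0$. Recall that $\alpha_1,\alpha_2,t$ are part of a coordinate system on this $m$--dimensional space.

\emph{All three sets.} The manifold $\{\alpha_2<0,\ \alpha_1=4t^3-2\alpha_2t\}$ has dimension $m-1$. Its points are stationary for a concave function on their fibres, so they are optima by $(*)$. Lemma \ref{lem:bump}(a) applies with $M\gtrsim h^{1-m}$ and gives the exponent $\frac{m-1}{s-1}$.

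\emph{Local optima.} On $\{\alpha_2=6t^2,\ \alpha_1=-8t^3\}$ we have $\partial_tu_m=\partial_t^2u_m=0$. These points are limits of points with $\partial_tu_m=0$ and $\partial_t^2u_m<0$, which are local optima. The set has dimension $m-2$, so Lemma \ref{lem:bump}(b) gives the exponent $\frac{m-2}{s-2}$.

\emph{Global optima, $s\ge4$.} The set $\{\alpha_1=\alpha_2=t=0\}$ has dimension $m-3$. It consists of optima with $\partial_t^2u_m=0$, and gives the exponent $\frac{m-3}{s-2}$.

\emph{Global optima, $s=3$.} On a fibre with $\alpha_1=\alpha_2=0$,
\[
u^\flat_m=\alpha_0-(1-\chi)t^4-|w'|^2\le\alpha_0 .
\]
Near $x_0$, the whole $(m-2)$--dimensional set $\{\alpha_1=\alpha_2=0\}$ thus consists of optima of $u^\flat$ with $\partial_t^2u^\flat_m=0$. This gives the exponent $m-2$.

\emph{The cost on $u$ itself, $s=3$.} Consider $\{\alpha_1=0,\ \alpha_2=2t^2,\ |t|\le\sqrt\ep\}$. On the fibre through one of its points,
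\[
u_m(z,\tau,w')=\alpha_0+t^4-(\tau^2-t^2)^2-|w'|^2 .
\]
So the point is an optimum, and there $\partial_t^2u_m=-8t^2\ge-8\ep$. With $h=K\ep$ we can take $M\gtrsim(\sqrt\ep/h)\,h^{3-m}\gtrsim\ep^{-(m-5/2)}$. The exponent $\frac{m-1}2$ was obtained above, also on $u$ itself.
\end{proof}

\section{The boundary of the Pareto sets}
We now prepare the upper bounds. From here on $n\ge m\ge2$.

\subsection{Generic hypotheses}

\begin{defin}
A mapping $u\in\mathcal R$ is \emph{regular} if the following hold, the last two in every adapted chart.
\begin{enumerate}
\item[(R1)] Each weak optimum has finitely many contact points.
\item[(R2)] At each $x\in\theta(u)$ the map $\varphi_w$ is a submersion. Moreover, there is a nonzero $\xi\in T_x\Sigma(u)$ such that $\partial_\xi\ell_i>0$ whenever $\ell_i(x)=0$, and $\partial_\xi H$ is negative definite on $\ker H(x)$. If $x$ is a weak optimum, $\xi$ also satisfies $\lambda^y\cdot Du(x)\xi>0$ for every contact point $y$.
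\item[(R3)] Zero is a regular value of $\Phi(x,e)=(\varphi_w,\ He,\ \varphi_{www}(e,e,e))$, where $e$ ranges over the unit sphere of $\R^d$.
\end{enumerate}
\end{defin}

\begin{prop}\label{prop:dense}
Regular mappings are dense in $\mathcal R$.
\end{prop}
\begin{proof}
For $0\le k\le m$ consider the following conditions on the $2$--jets of $u$ at distinct points $x,y_1,\dots,y_k$.
\begin{itemize}
\item At $x$, in an adapted chart, $\varphi_w=0$, a prescribed set of the $\ell_i$ vanishes, and $H$ has a prescribed corank.
\item At $y_j$, for a prescribed nonempty set $J_j$ of indices, $(Du_i)_{i\in J_j}$ has rank $|J_j|-1$, and $u_i(x)-u_i(y_j)=0$ for $i\in J_j$.
\end{itemize}
They define finitely many submanifolds of the multijet spaces. By the multijet transversality theorem \cite{GG}, a residual set of mappings is transversal to all of them. Let $u\in\mathcal R$ be such a mapping.

By \eqref{eq:slack}, a contact point $y_j$ of $x$ satisfies the second condition, with $J_j$ the support of $\lambda^{y_j}$. The first condition has codimension at least $d$, and each $y_j$ adds $n+1$. Since $d+m(n+1)>(m+1)n$, there are at most $m-1$ contact points. This proves (R1).

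Let $x\in\theta(u)$, and let the $y_j$ be all its contact points ($k=0$ if $x$ is not a weak optimum). Transversality means that the defining equations have a surjective differential. So $\varphi_w$ is a submersion, and there are tangent vectors $\xi,\xi_1,\dots,\xi_k$ with
\begin{gather*}
\partial_\xi\varphi_w=0,\qquad \partial_\xi\ell_i=1\ \text{ if }\ell_i(x)=0,\qquad \partial_\xi H|_{\ker H}=-I,\\
Du_i(x)\xi-Du_i(y_j)\xi_j=1\quad\text{for }i\in J_j .
\end{gather*}
Averaging the last equations with the weights $\lambda^{y_j}$ gives $\lambda^{y_j}\cdot Du(x)\xi=1$. If all the inequalities in (R2) are vacuous, any nonzero tangent vector will do. This proves (R2).

Finally, for each $e$, $\Phi$ is a submersion as a function of the $3$--jet of $u_m$. The parametric transversality theorem, applied locally to perturbations of $u_m$ by cubic polynomials, shows that (R3) is residual.
\end{proof}

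\subsection{Patches}
Each Pareto set is a Lipschitz subdomain of $\Sigma(v)$. We need this uniformly on a $C^3$ ball, whose members may have infinitely many contact points.

\begin{prop}\label{prop:patch}
Let $u$ be regular, let $X$ be one of the three sets, and let $\delta$ be small. There are finitely many \emph{patches} with the following properties. Each consists of an adapted chart, an open box $Q$ of points $p=(p_1,p')\in\R\times\R^{m-2}$ and, for $v\in\U$, uniformly bi--Lipschitz embeddings $\sigma_v:Q\to\Sigma(v)$ and functions $F_v:Q\to\R$.
\begin{enumerate}
\item[(a)] The sets $\sigma_v(Q)$ cover $X(v)$, and $\sigma_v(p)\in X(v)$ if and only if $F_v(p)\le0$.
\item[(b)] In each patch, either $F_v<0$ for all $v$, or for all $v$
\begin{equation}\label{eq:mono}
F_v(p_1-\tau,p')\ge F_v(p)+c\tau\qquad(\tau\ge0)
\end{equation}
within $Q$, and $\{F_v=0\}$ is the graph $p_1=f_v(p')$ of a uniformly Lipschitz function defined for all $p'$.
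\end{enumerate}
\end{prop}

\begin{proof}
Until the last step, replace $\theta_L$ by $\{x\in\theta:H\preceq0\}$ and $\theta_G$ by the set of weak optima. These sets, and $\theta$, have closed graph as $v$ varies near $u$. By compactness it suffices to build one patch around each $x_0\in X(u)$.

\emph{Step 1: defining functions.} Take an adapted chart at $x_0$, and $\xi$ as in (R2). For $v$ near $u$ in $C^s$, the function $\varphi$ of $v$ is near that of $u$ in $C^s$. By the implicit function theorem, in a fixed neighborhood of $x_0$ the set $\Sigma(v)$ is a graph $x=\sigma_v(p)$ over $T_{x_0}\Sigma(u)$, with $\sigma_v$ close to $\sigma_u$ in $C^1$. Choose the linear coordinates $p$ so that $\sigma_u(0)=x_0$ and $\partial_{p_1}\sigma_u(0)=\xi$. At $x=\sigma_v(p)$ put
\[
F_v=\max_i(-\ell_i)\ \text{ for }\theta,\qquad
F_v=\max\Big\{\max_i(-\ell_i),\ \max_{|e|=1}H(e,e)\Big\}\ \text{ for }\theta_L .
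\]

For $\theta_G$, choose a small $r\le1$ such that the chart contains the closed ball of radius $5r$ about $x_0$. Choose an open neighborhood $O\subset W$ of $x_0$, inside the ball of radius $r/3$, whose closure contains no contact point of $x_0$. We take $Q$ so small that $\sigma_v(Q)\subset O$. Call $\eta=(\zeta,\omega)\in\R^{m-1}\times\R^d$ \emph{admissible} if $\zeta\ge0$ and $0<|\eta|\le r$. Set
\begin{gather*}
\nu(\eta)=\sum_i\zeta_i+|\omega|^2\ \ge|\eta|^2,\qquad
q(p,\eta)=\frac{\varphi(x+\eta)-\varphi(x)}{\nu(\eta)},\\
a(p)=\sup_{\eta\text{ admissible}}q(p,\eta),\qquad
b(p)=\max_{y\notin O}\min_i\big(v_i(y)-v_i(x)\big),
\end{gather*}
and $F_v=\max\{a,b\}$. If $a(p)>0$, we may perturb the relevant $\eta$ so that all $\zeta_i>0$. It follows that $x$ is a weak optimum exactly when $F_v(p)\le0$.

Any $C^2$ function $\Gamma$ with $\Gamma_w(x)=0$ satisfies
\begin{equation}\label{eq:taylor}
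\begin{split}
\Gamma(x+\eta)-\Gamma(x)=\int_0^1\Big[&\Gamma_z\big(x+(\tau\zeta,\omega)\big)\zeta\\
&+(1-\tau)\Gamma_{ww}\big(x+(0,\tau\omega)\big)(\omega,\omega)\Big]d\tau .
\end{split}
\end{equation}
Taking $\Gamma=\varphi$ shows that $q$ is Lipschitz in $p$ and converges as $v\to u$, both uniformly in $\eta$. In all three cases, then, $F_v$ is uniformly Lipschitz and tends uniformly to $F_u$.

If $F_u(0)<0$, shrinking $Q$ and $\delta$ gives the first alternative in (b). Otherwise $F_u(0)=0$, and we can arrange $|F_v|\le c_0$ for any prescribed $c_0>0$.

\emph{Step 2: monotonicity.} By continuity it suffices to prove \eqref{eq:mono} for small $\tau$ at each $p$. For $\theta$ and $\theta_L$, (R2) says that those functions $-\ell_i$ and $H(e,e)$ which vanish at $x_0$ have negative derivative along $\xi$. By compactness, those with value at least $-c_0$ have $p_1$--derivative at most $-c$. This gives \eqref{eq:mono}.

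For $\theta_G$ we treat $a$ and $b$ in turn. At $x_0$ we have $\ell\ge0$ and $H\preceq0$. By (R2) there is a large $K$ such that, at $x_0$,
\[
\partial_\xi\ell_i+K\ell_i>0\ \text{ for all }i,\qquad \partial_\xi H+2KH\prec0 .
\]
For $x=\sigma_v(p)$ define
\[
\psi(y)=D\varphi(y)\big(\partial_{p_1}\sigma_v(p)+K(y-x)\big).
\]
Then $\psi_w(x)=0$, since $\varphi_w$ vanishes along $\sigma_v$. If $r$, $Q$ and $\delta$ are small, the choice of $K$ gives $\psi_{z_i}\le-c$ and $\psi_{ww}\preceq-2cI$ within distance $r$ of $x$. By \eqref{eq:taylor},
\[
\psi(x+\eta)-\psi(x)\le-c\,\nu(\eta)\qquad\text{for admissible }\eta .
\]
Move $(p,\eta)$ according to $\dot p_1=-1$, $\dot p'=0$, $\dot\eta=-K\eta$. This preserves admissibility. The numerator of $q$ has derivative $\psi(x)-\psi(x+\eta)\ge c\nu$, while $|\dot\nu|\le2K\nu$. Hence $\dot q\ge c-2K|q|$. For small $c_0$, applying this to nearly maximizing $\eta$ proves \eqref{eq:mono} where $F_v=a$.

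Let $y_j$ be the contact points of $x_0$ for $u$, and put $k_j=\lambda^{y_j}\cdot Du(x_0)\xi>0$. The image of $Du(y_j)$ is the hyperplane orthogonal to $\lambda^{y_j}$. So there is $\xi_j$ with
\[
Du(x_0)\xi-Du(y_j)\xi_j=k_j(1,\dots,1).
\]
If $b(p)\ge-c_0$ and $c_0,Q,\delta$ are small, a maximizer $y$ in $b(p)$ is close to some $y_j$. Move it with velocity $-\xi_j$, in a chart at $y_j$, while $\dot p_1=-1$. It stays outside $O$ for small times, and every difference $v_i(y)-v_i(x)$ increases at rate at least $k_j/2$. This proves \eqref{eq:mono} where $F_v=b$.

\emph{Step 3: conclusion.} Shrink the range of $p'$, and $\delta$, so that $F_v$ has opposite signs near the two ends of every $p_1$--segment. Then (b) follows.

In particular $\{F_v<0\}$ is dense in $\{F_v\le0\}$. For $\theta_L$, a point with $F_v<0$ has $\ell_i>0$ for all $i$ and $H\prec0$, so it is a local optimum by \eqref{eq:taylor}. For $\theta_G$, such a point has no contact points, so it is an optimum. The sets used in this proof thus coincide with $\theta_L(v)$ and $\theta_G(v)$.
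\end{proof}

Let $B(v)$ be the union over the patches of $\sigma_v(\{F_v=0\})$. It is a finite union of bi--Lipschitz images of $(m-2)$--dimensional boxes. Consequently, for $\ep\le h\le\rho\le1$, the $C\ep$--neighborhood of $B(v)$ contains
\begin{equation}\label{eq:count}
\lesssim(\rho/h)^{m-2}\quad\text{$h$--separated points in any ball of radius }C\rho .
\end{equation}

\subsection{Merging contact points}
Here $X=\theta_G$. For each patch, let $E\subset W$ be the closed ball of radius $2r$ about $x_0$ in the chart of $u$, and let $E'$ be that of radius $3r$. For small $\delta$, $E$ contains all the points $\sigma_v(p)+\eta$ with $\eta$ admissible. On $E'$ define
\[
\mu^{(2)}_v=\min_{|e|=1}|He|,\qquad
\mu^{(3)}_v=\min_{|e|=1}\big(|He|+|\varphi_{www}(e,e,e)|\big).
\]
Put $\mu_v=\mu_v^{(2)}$ if $s=3$, and $\mu_v=\mu^{(3)}_v$ if $s\ge4$. In both cases $\mu_v$ is uniformly Lipschitz.

\begin{lem}\label{lem:contact}
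Let $v\in\U$ and $x\in\theta_G(v)$.
\begin{enumerate}
\item[(a)] Every contact point of $x$ belongs to $B(v)$.
\item[(b)] If $x\in E'$ and $v$ stays bounded in $C^4$, then $\mu^{(3)}_v(x)\lesssim\mu_v^{(2)}(x)^{1/2}$.
\item[(c)] Let $x=\sigma_v(p)$, and let $\eta$ be admissible with $q(p,\eta)=0$. Put $\rho=\nu(\eta)/|\eta|$. Then $\mu_v(x)\lesssim\rho$ and $\mu_v(x+\eta)\lesssim\rho$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) A contact point $y$ lies in some patch, where $F_v\le0$ at $y$. If $v(y)=v(x)$, then $x$ is a contact point of $y$, so $F_v\ge0$ at $y$. Otherwise some $\ell_i(y)$ vanishes, by \eqref{eq:slack}. Letting $\eta\to0$ along the $\zeta_i$ axis gives $a\ge0$.

(b) For a unit vector $e$ write
\[
\varphi(x)-\varphi\big(x+(0,te)\big)=t^2k_e(t),\qquad|t|\le r .
\]
Then $k_e\ge0$, because $x$ is a weak optimum. Also $k_e(0)=-H(e,e)/2$ and $k_e'(0)=-\varphi_{www}(e,e,e)/6$. The function $k_e$ is bounded in $C^1$, and in $C^2$ if $v$ is bounded in $C^4$. In the latter case
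\[
0\le k_e(t)\pm\tau k_e'(t)+C\tau^2 .
\]
Choosing $\tau$ proportional to $k_e(t)^{1/2}$ gives Glaeser's inequality
\begin{equation}\label{eq:glaeser}
|k_e'(t)|\lesssim k_e(t)^{1/2},\qquad|t|\le r/2 .
\end{equation}
Apply it at $t=0$ to an eigenvector realizing $\mu^{(2)}_v(x)$.

(c) We have $|\eta|\le\rho$ and $|\zeta|\le\rho|\eta|$. We may assume that $\rho$ is small, so that $|\omega|\ge|\eta|/2$. Put $e=\omega/|\omega|$. The function $\tau\mapsto\varphi(x+(\tau\zeta,\omega))$ on $[0,2]$ attains its maximum $\varphi(x)$ at $\tau=1$. Hence
\[
\varphi(x)-\varphi\big(x+(0,\omega)\big)\lesssim|\zeta|^2,\qquad\text{and so}\qquad k_e(|\omega|)\lesssim\rho^2 .
\]
If $s=3$, this gives $k_e(0)\lesssim\rho$. Since $H\preceq0$, we get $\mu^{(2)}_v(x)\lesssim\rho$.

If $s\ge4$, then \eqref{eq:glaeser} gives $|k_e'(|\omega|)|\lesssim\rho$. By Taylor's formula $k_e(0)\lesssim\rho^2$ and $|k_e'(0)|\lesssim\rho$. As $H$ is semidefinite, $|He|^2\lesssim|H(e,e)|\lesssim\rho^2$. Thus $\mu^{(3)}_v(x)\lesssim\rho$.

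The bound at $x+\eta$ follows because $\mu_v$ is Lipschitz.
\end{proof}

\begin{lem}\label{lem:cover}
Let $v$ be close to $u$ in $C^4$, and fix $C$. For $0<\rho\le1$, the set $\{x\in E':|\varphi_w|+\mu^{(3)}_v\le C\rho\}$ is covered by $\lesssim\rho^{3-m}$ balls of radius $\rho$.
\end{lem}
\begin{proof}
The map $\Phi$ of $v$ is close to that of $u$ in $C^1$. By (R3) and compactness it is uniformly a submersion wherever it is small. Its zero set has dimension $n+(d-1)-(2d+1)=m-3$, and is empty if $m=2$. For small $\rho$, the implicit function theorem shows that $\{|\Phi|\le C\rho\}$ lies within distance $O(\rho)$ of finitely many uniformly $C^1$ graphs of that dimension. Cover these and project to $W$. For $\rho$ bounded below the claim is trivial.
\end{proof}

\section{An optimal iterative scheme}
Fix a regular $u$ and the patches of Proposition \ref{prop:patch}. For $0<\ep\le1$ put
\[
h_1=\ep^{1/(s-1)},\qquad h_0=\ep^{1/(s-2)},\qquad\text{so that}\quad\ep\le h_0\le h_1 .
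\]
To \emph{probe} a point is to evaluate $v$ on a tensor grid of $s^n$ nodes around it, in a chart of the atlas, with spacing a fixed small multiple of $\ep$. An \emph{$h$--net} of a set is a maximal $h$--separated subset.

\begin{algo}[Graded refinement along the boundary]\label{alg}
Perform the following stage for $\ep=1,\frac12,\frac14,\dots$
\begin{enumerate}
\item Let $\V$ be the set of mappings in $\U$ which agree with all evaluations of the earlier stages.
\item In each patch, probe an $h_1$--net of $\bigcup_{\tilde v\in\V}\sigma_{\tilde v}(Q)$.
\item If $X=\theta_L$, probe an $h_0$--net of $\bigcup_{\tilde v\in\V}B(\tilde v)$.
\item If $X=\theta_G$, then for each patch and each level $\rho=2^ih_0\le1$, $i\ge0$, probe an $(\ep\rho)^{1/(s-1)}$--net of
\[
B_\rho=\bigcup_{\tilde v\in\V}\{x\in B(\tilde v)\cap E:\ \mu_{\tilde v}(x)\le\rho\}.
\]
\end{enumerate}
After the last stage, return $X(\tilde v)$ for any $\tilde v\in\U$ consistent with all the evaluations.
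\end{algo}

\subsection{Convergence analysis}

\begin{teo}\label{teo:conv}
Let $v,\tilde v\in\U$ both agree with the evaluations up to and including stage $\ep$. Then, in each patch, the points $\sigma_v(p)$ and $\sigma_{\tilde v}(p)$ of $W$ are at distance $\lesssim\ep$, and $|f_v-f_{\tilde v}|\lesssim\ep$. Consequently
\[
d_{\mathcal H}\big(X(v),X(\tilde v)\big)\lesssim\ep,
\]
and $B(\tilde v)$ lies in the $C\ep$--neighborhood of $B(v)$.
\end{teo}

\begin{proof}
Put $g=\tilde v-v$ and $v_t=v+tg$, $0\le t\le1$. Every $v_t$ lies in $\U$ and agrees with the data. We show that $\sigma_{v_t}$ and $f_{v_t}$ move with speed $\lesssim\ep$.

\emph{Step 1: what the probes give.} Let $h(x)$ be $\ep$ plus the distance from $x$ to the points probed at this stage. At a probed point, the Taylor polynomial of $g$ of degree $s-1$ is $O(\ep^s)$ on the grid. Its derivatives of order $i$ are therefore $O(\ep^{s-i})$. Taylor's formula then gives
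\begin{equation}\label{eq:flat}
|D^ig(x)|\lesssim h(x)^{s-i},\qquad0\le i\le s .
\end{equation}
Since $v_t\in\V$, the choice of the nets ensures that, for every $t$,
\begin{equation}\label{eq:mesh}
\begin{aligned}
h^{s-1}&\lesssim\ep&&\text{on }\sigma_{v_t}(Q),\\
h^{s-2}&\lesssim\ep&&\text{on }B(v_t),\text{ if }X=\theta_L,\\
h^{s-1}&\lesssim\ep\max\{\mu_{v_t},h_0\}&&\text{on }B(v_t)\cap E,\text{ if }X=\theta_G .
\end{aligned}
\end{equation}
Where $\mu_{v_t}$ exceeds the top level, the third bound follows from the first. Note also that $\ep h_0=h_0^{s-1}$.

\emph{Step 2: the singular set.} In the adapted chart of $v_t$, the function $\varphi$ is $C^s$ in $(t,z,w)$. Differentiating its defining identity gives
\[
\gamma:=\partial_t\varphi=g_m-\sum_{i<m}\varphi_{z_i}g_i .
\]
So $|D^i\gamma|\lesssim h^{s-i}$ for $i\le2$. Fix $p$, and let $x=x(t)$ be the coordinates of $\sigma_{v_t}(p)$. From $\varphi_w(x)=0$ we get
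\begin{equation}\label{eq:xdot}
\gamma_w(x)+D\varphi_w(x)\dot x=0 .
\end{equation}
The vector $\dot x$ lies in a fixed complement of $T_{x_0}\Sigma(u)$, on which $D\varphi_w$ is uniformly invertible. Hence $|\dot x|\lesssim h(x)^{s-1}\lesssim\ep$. The chart itself moves with speed $\lesssim|g(x)|\lesssim\ep$. This proves the claim on $\sigma$.

\emph{Step 3: reduction to one boundary point.} Fix $t_0$ and $p$ with $F_{v_{t_0}}(p)=0$. It suffices to prove
\begin{equation}\label{eq:dini}
\limsup_{t\to t_0}\frac{|F_{v_t}(p)|}{|t-t_0|}\lesssim\ep .
\end{equation}
Indeed, by \eqref{eq:mono}, the function $t\mapsto f_{v_t}(p')$ then has all its Dini derivatives $O(\ep)$ at every point. It is thus Lipschitz with constant $O(\ep)$.

Along $x(t)$ we have $|\frac{d}{dt}\ell_i|\lesssim h(x)^{s-1}$ and $|\frac d{dt}H|\lesssim h(x)^{s-2}$. With \eqref{eq:mesh}, this proves \eqref{eq:dini} for $\theta$ and $\theta_L$.

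\emph{Step 4: global optima.} Put $\Gamma=\gamma+D\varphi\cdot\dot x$. Then
\[
\partial_tq=\frac{\Gamma(x+\eta)-\Gamma(x)}{\nu(\eta)} .
\]
By Step 2, $\Gamma_w(x)=0$ and $|\Gamma_z(x)|\lesssim\ep$, and the second derivatives of $D\varphi\cdot\dot x$ are $O(\ep)$. Therefore $|\partial_tq|\lesssim\ep+|R|/\nu$, where
\[
R=\gamma(x+\eta)-\gamma(x)-D\gamma(x)\eta .
\]
Let $\bar h=\max\{h(x),h(x+\eta)\}$. If $|\eta|\le\bar h$, then $h\lesssim\bar h$ on the segment from $x$ to $x+\eta$, and $|R|\lesssim\bar h^{s-2}|\eta|^2$. If $|\eta|\ge\bar h$, estimating the three terms separately gives $|R|\lesssim\bar h^{s-1}|\eta|$. In each case the bound obtained is the smaller of the two, so
\begin{equation}\label{eq:speed}
|\partial_tq|\lesssim\ep+\min\Big\{\bar h^{s-1}\frac{|\eta|}{\nu(\eta)},\ \bar h^{s-2}\frac{|\eta|^2}{\nu(\eta)}\Big\}.
\end{equation}

Thus $F_{v_t}(p)$ is a supremum of uniformly Lipschitz functions of $t$, indexed by the admissible $\eta$ and by the points $y\notin O$. For $t$ near $t_0$, only those whose value at $t_0$ is $O(|t-t_0|)$ matter. To prove \eqref{eq:dini} it is enough to bound their slopes in the limit, along sequences of times tending to $t_0$ and of indices whose values at $t_0$ tend to $0$. We may assume that the indices converge. All limiting objects below refer to $v_{t_0}$, and $x\in B(v_{t_0})$.

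\begin{enumerate}
\item[(1)] \emph{Indices $y_k\to y\notin O$.} Then $y$ is a contact point of $x$, so it lies in some patch. The slopes are in the limit $\lesssim|g(y)|+\ep\lesssim\ep$.

\item[(2)] \emph{Indices $\eta_k\to\eta\ne0$.} Then $q(p,\eta)=0$ and $x+\eta$ is a contact point. Let $\rho=\nu(\eta)/|\eta|$. By Lemma \ref{lem:contact}(a),(c) and \eqref{eq:mesh},
\[
\bar h^{s-1}\lesssim\ep\max\{\rho,h_0\}.
\]
If $\rho\ge h_0$, the first entry of the minimum in \eqref{eq:speed} is $\lesssim\ep$. If $\rho<h_0$, then $\bar h\lesssim h_0$ and the second entry is $\lesssim\ep$.

\item[(3)] \emph{Indices $\eta_k\to0$, with $H(x)$ singular.} Then $\mu_{v_{t_0}}(x)=0$; for $s\ge4$ this uses Lemma \ref{lem:contact}(b). So $h(x)\lesssim h_0$, and the second entry is in the limit $\lesssim\ep$.

\item[(4)] \emph{Indices $\eta_k\to0$, with $H(x)\prec0$.} Since $\ell(x)\ge0$, formula \eqref{eq:taylor} gives
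\[
q(p,\eta_k)\le-c\,|\omega_k|^2/\nu(\eta_k)+o(1).
\]
As $q(p,\eta_k)\to0$, we get $|\omega_k|^2/\nu(\eta_k)\to0$. Also $|\zeta_k|^2/\nu(\eta_k)\le|\zeta_k|\to0$. Hence the second entry tends to $0$.
\end{enumerate}
This proves \eqref{eq:dini}. The claims on $X$ and $B$ follow from Proposition \ref{prop:patch}.
\end{proof}

\subsection{Counting the evaluations}

\begin{proof}[Proof of Theorems \ref{teo:upper} and \ref{teo:inst}(b)]
Let $u$ be regular and let $v\in\U$ be the unknown mapping. By Theorem \ref{teo:conv}, we can stop Algorithm \ref{alg} when $\ep$ is a fixed small multiple of the required accuracy. The bounds to be proved are negative powers of $\ep$, and sum geometrically over the stages. So it suffices to count the probes of one stage, with $\ep$ small.

Apply Theorem \ref{teo:conv} to the preceding stage. The sets probed in line 2 lie within $C\ep$ of $\sigma_v(Q)$, and those in lines 3 and 4 lie within $C\ep$ of $B(v)$. Line 2 therefore takes $\lesssim h_1^{1-m}$ probes, and line 3 takes $\lesssim h_0^{2-m}$. This settles $\theta$ and $\theta_L$.

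For line 4, write $h_\rho=(\ep\rho)^{1/(s-1)}$, so that $\ep\le h_\rho\le\rho$. Let $N_\rho$ be the number of probes at level $\rho$ in one patch. Take $x\in B_\rho$, coming from $\tilde v\in\V$. The bounds \eqref{eq:mesh} of the preceding stage give $h(x)\lesssim h_\rho\le\rho$. By \eqref{eq:flat}, the jets of $v$ and $\tilde v$ at $x$ differ by $O(\rho)$ up to order $s-1$. These jets determine $\varphi_w$ and $\mu$. For the true mapping $v$ we obtain
\begin{equation}\label{eq:true}
|\varphi_w|+\mu_v\lesssim\rho\qquad\text{on }B_\rho .
\end{equation}

\emph{The case $s=3$.} By \eqref{eq:count}, $N_\rho\lesssim(\ep\rho)^{-(m-2)/2}$. The sum over the levels $\ep\le\rho\le1$ is $\lesssim\ep^{2-m}$ if $m\ge3$. If $m=2$ it is $\lesssim\log(1/\ep)$, which is less than the bound for line 2.

\emph{The case $s\ge4$.} By \eqref{eq:true}, Lemma \ref{lem:cover} and \eqref{eq:count},
\[
N_\rho\lesssim\rho^{3-m}(\rho/h_\rho)^{m-2}=\ep^{-\frac{m-2}{s-1}}\,\rho^{\,1-\frac{m-2}{s-1}} .
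\]
If $m-2\le s-1$, the sum over the levels is $\lesssim\ep^{-\frac{m-2}{s-1}}\log(1/\ep)\lesssim h_1^{1-m}$. Otherwise it is dominated by the level $\rho=h_0$, which gives $h_0^{3-m}=\ep^{-\frac{m-3}{s-2}}$.

\emph{The case $s=3$, with $v$ close to $u$ in $C^4$.} Each $x\in B_\rho$ is within $C\ep$ of a point $x'\in B(v)\cap E'$. By \eqref{eq:true}, $\mu^{(2)}_v(x')\lesssim\rho$. Since $x'\in\theta_G(v)$, Lemma \ref{lem:contact}(b) gives $\mu_v^{(3)}(x')\lesssim\sqrt\rho$. Apply Lemma \ref{lem:cover} and \eqref{eq:count} at radius $\sqrt\rho$:
\[
N_\rho\lesssim\rho^{(3-m)/2}\big(\sqrt\rho/h_\rho\big)^{m-2}=\rho^{(3-m)/2}\,\ep^{-(m-2)/2}.
\]
For $m\ge4$ the sum is dominated by $\rho=\ep$, and is $\lesssim\ep^{-(m-5/2)}$. For $m\le3$ it is $\lesssim\ep^{-(m-2)/2}\log(1/\ep)\lesssim\ep^{-(m-1)/2}$.

Finally, let $u'$ be a smooth mapping close enough to a regular $u$ in $C^{\max\{s,4\}}$. A small ball around $u'$ lies in $\U(u,\delta)$, so the same method and bounds apply to it. Let $\mathcal G$ be the union of these open neighborhoods. It is dense in $\mathcal R$ by Proposition \ref{prop:dense}.
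\end{proof}

\section{Conclusions and perspectives}
The quadratic precision of \cite{Lov} corresponds to the optimal number of evaluations for the critical set under a bound on third derivatives. With four or more objectives, no choice of mesh and no use of exact Hessians guarantees the same cost for the optimal sets on a $C^3$ ball around a mapping with an optimal swallowtail. Around generic mappings satisfying the rank assumption, these points already produce the largest possible exponents.

\subsection{Higher corank}
The lower bounds hold for all $n\ge m\ge3$, whereas the upper bounds use the rank assumption. When $n<2m-3$, Pareto points of corank two can persist under perturbation; see \cite{Ham} for an example with $n=m=4$. We do not know whether they force larger exponents.

\subsection{Arithmetic cost}
Algorithm \ref{alg} is optimal in the number of evaluations only. It takes the ball $\U$ as given and refers to all the mappings consistent with the data, and we have not bounded the work needed to compute its nets. An implementation on simplicial meshes with the same grading remains to be developed.

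\end{document}
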